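# A Critical Depth for Estimating Information Flow in Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how deep a noisy deep neural network (DNN) can be before the mutual information $I(X;T_\ell)$ between a dataset and its internal representation becomes intractable to estimate. For tanh-like activations, known weight matrices of spectral norm at most $\rho>1$, and Gaussian noise of standard deviation $\beta$ at every neuron, the answer is $\ell_\star=\log(1/\beta)/(2\log\rho)$, up to an additive term that is doubly logarithmic in the problem size. Below this depth, we estimate $I(X;T_\ell)$ to within $\epsilon$ nats in time polynomial in the number of neurons, the size of the dataset, $1/\beta$ and $1/\epsilon$. Above it, distinguishing complete compression from no compression is as hard as learning with errors (LWE). Consequently, if LWE is hard, no efficiently computable measure of clustering tracks compression in all networks beyond the critical depth.

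## 1. Introduction

The mutual information $I(X;T_\ell)$ between the input of a DNN and its $\ell$th layer is the central quantity in the Information Bottleneck account of deep learning (Shwartz-Ziv & Tishby, 2017; Saxe et al., 2018). Goldfeld et al. (2019) made it meaningful by adding Gaussian noise to every neuron. They gave an estimator with risk $O(c^d/\sqrt n)$ from $n$ samples of a layer of width $d$. Their experiments showed that compression, a decrease in $I(X;T_\ell)$, follows the clustering of representations. The factor $c^d$ confined these measurements to very narrow layers, and for larger networks they proposed tracking clustering instead.

An exponential cost is unavoidable for estimators that only see samples from an arbitrary distribution (Goldfeld et al., 2020). However, whoever studies a network also knows its weights. Existing ways around the exponential cost assume low intrinsic dimension (Greenewald et al., 2023) or random weights (Gabrié et al., 2018), or give bounds with no polynomial-time guarantee of tightness (Brekelmans et al., 2022). On the negative side, comparing the distributions sampled by Boolean circuits is cryptographically hard (Sahai & Vadhan, 2003), even for cubic maps over a finite field (Dvir et al., 2011). Networks with large weights can simulate such samplers, as in Chen et al. (2022). These results leave open when the information in a wide network with bounded weights can be measured.

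We show that there is a threshold at the depth
$$\ell_\star=\frac{\log(1/\beta)}{2\log\rho}.$$
Noise injected in the first layer can grow to size $\beta\rho^\ell$ by layer $\ell$. At depth $\ell_\star$, its *square* becomes comparable to the fresh noise $\beta$. This is only half the depth at which the noise begins to saturate the neurons.

In Section 3 we give a polynomial-time estimator below $\ell_\star$. It runs annealed importance sampling (Jarzynski, 1997; Neal, 2001) along a stochastic localization path (Eldan, 2013). Related guarantees for non-log-concave targets assume a good initialization (Nickl & Wang, 2020), weak Poincaré inequalities (Huang et al., 2024), or bounded Wasserstein action (Guo et al., 2025). Our analysis starts the reversed chain at the noise that produced the observation, as in Grosse et al. (2015), and then applies a Gaussian inequality to the importance weight. Davies et al. (2026) also use Gaussian inequalities for reweighted path measures.

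In Section 4 we prove hardness just above $\ell_\star$. There a neuron fluctuates by only about $\sqrt\beta$, too little to act as a logic gate. We use the quadratic term of the activation to tie together a large block of noise variables, so that the output approximately determines them up to one common rotation. Each block then holds a hidden random angle. The cubic term is far below the noise at any one neuron, but it accumulates over a block and reveals chosen linear relations among the angles. These relations encode an LWE instance. The construction borrows polarization on expanders from phase retrieval (Alexeev et al., 2014), equivariant layers from Cohen & Welling (2016), and the passage from lattice distance to statistical distance from Goldreich & Goldwasser (2000).

## 2. Preliminary Definitions

**Noisy DNNs:** Following Goldfeld et al. (2019), let $T_0=X$ and
$$T_k=\sigma(W_kT_{k-1}+b_k)+Z_k,\qquad Z_k\sim\mathcal N(0,\beta^2\mathrm I_{d_k}),\qquad 1\le k\le \ell,$$
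with independent noises and $0<\beta\le1$. Put $N=d_0+\dots+d_\ell$. We call this a *$(\rho,\beta)$-network* if every $W_k$ has spectral norm at most $\rho$. Biases and inputs are unrestricted.

The activation $\sigma$ is fixed, efficiently computable, real-analytic and nondecreasing. It is bounded together with its first five derivatives, and $\sigma(0)=0$, $\sigma'(0)=\sup\sigma'=1$. Examples are tanh and arctan. These conditions imply $|\sigma(t)|\le|t|$ and $|\sigma(t)-t|\le C|t|^3$.

**Mutual Information:** The input $X$ is uniform on a given dataset $\mathcal X$ of $m\ge2$ points. Let $p_x$ be the density of $T_\ell/\beta$ given $X=x$, and let $\pi_x(y)=p_x(y)/\sum_{x'}p_{x'}(y)$. With $H$ denoting Shannon entropy,
$$I(X;T_\ell)=\log m-\mathbb E\,H\big(\pi(T_\ell/\beta)\big).\tag{1}$$

**Curvature:** Our results are governed by
$$\kappa=\beta\sum_{k=2}^{\ell}\rho^{\ell-k}\sum_{j=1}^{k-1}\rho^{2j}.$$
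For fixed $\rho>1$ and $\ell\ge2$, we have $\kappa\asymp\beta\rho^{2\ell}=\rho^{2(\ell-\ell_\star)}$. For $\rho=1$, we have $\kappa=\beta\ell(\ell-1)/2$. For fixed $\rho<1$, we have $\kappa=O(\beta)$ at every depth.

**Conventions:** Logarithms are natural unless a base is shown. Constants $c,C$ may depend on $\sigma$, and in Section 4 and its proofs also on $\rho$. The cost of an estimator counts arithmetic operations, random samples, and evaluations of $\sigma$, $\sigma'$ and elementary functions.

## 3. Estimation Below the Critical Depth

### 3.1. Annealing Procedure and the Estimator

Given $X=x$, the vector $T_\ell/\beta$ has the form $Y=F(G)+Z$. Here $G=(Z_1,\dots,Z_{\ell-1})/\beta$ and $Z=Z_\ell/\beta$ are independent standard Gaussian vectors, and $F$ is a known map that depends on $x$.

**Conditional Densities:** Fix a large integer $A$ and put $K=A^{30}$. We estimate the density $p$ of $Y$ at a point $y$ as follows.

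1. Draw a Brownian bridge from $0$ to $y$ in unit time, and let $Y_k$ be its value at time $k/K$. Call it *regular* if $|Y_k|\le A$ and $|Y_{k+1}-Y_k|\le A^{-10}$ for all $k$. If it is not regular, return $\hat p(y)=0$.
2. Define potentials and their interpolations by
$$V_k(g)=\tfrac12|g|^2+\tfrac{k}{2K}|F(g)|^2-\langle Y_k,F(g)\rangle,\qquad V^{(kK+j)}=V_k+\tfrac jK(V_{k+1}-V_k)\quad(0\le j\le K).$$
3. Draw $U_0\sim\mathcal N(0,\mathrm I)$. For $i=1,\dots,K^2$, run $dU_t=-\nabla V^{(i)}(U_t)\,dt+\sqrt2\,dB_t$ on $[i-1,i]$.
4. Return $\hat p(y)=\varphi(y)w$, where $\varphi$ is the standard Gaussian density and
$$w=\exp\Big(-\sum_{i=1}^{K^2}\big(V^{(i)}-V^{(i-1)}\big)(U_{i-1})\Big).$$

**Mutual Information Estimator:** Sample $y=T_\ell/\beta$ by a forward pass from a random input. Compute $\hat p_x(y)$ for every $x\in\mathcal X$, using the Euler scheme in step 3. Normalize these numbers to a probability vector $\hat\pi$, taken uniform if they all vanish. The estimator $\hat I$ is the average of $\log m-H(\hat\pi)$ over $\lceil\epsilon^{-2}\log^2m\rceil$ independent runs.

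### 3.2. Theoretical Guarantees

**Theorem 1.** *There are $c,C>0$, depending only on $\sigma$, with the following property. Let $\rho>0$ and $0<\epsilon\le1/2$. For every $(\rho,\beta)$-network and every dataset of $m$ points such that*
$$\kappa\le\frac{c}{\sqrt{\log\big(Nm/(\beta\epsilon)\big)}},\tag{2}$$
*the estimator with $A=\lceil(CNm/(\beta\epsilon))^5\rceil$ satisfies $\mathbb E|\hat I-I(X;T_\ell)|\le\epsilon$. Its cost is polynomial in $Nm/(\beta\epsilon)$.*

For fixed depth and weight norm, this covers widths up to $\exp(c/\beta^2)$. It also covers networks with orthonormal weights up to depth about $\beta^{-1/2}$, and contractive networks at any depth once $\beta$ is small enough for (2).

Linearizing the network would not give this accuracy. The quadratic terms can have size $\kappa$ per neuron in units of the noise, so they matter once $\kappa^2N\gg1$. We use instead the following statement, which needs convexity of the potentials only near the true noise.

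**Proposition 1.** *Let $F:\mathbb R^D\to\mathbb R^d$ be $C^3$. Suppose that $D$, $d$, $|F|$ and the operator norms of its first three derivatives are at most $M$. Let $A\ge C_0M$, where $C_0$ is a large absolute constant, and assume*
$$\mathbb P\Big(\Big\|\sum_{i=1}^d Z(i)\,\nabla^2F_i(G)\Big\|>\tfrac12\Big)\le A^{-80}.\tag{3}$$
*Then $\int\mathbb E|\hat p(y)-p(y)|\,dy\le A^{-7}$. For every $y$, an Euler scheme with $\mathrm{poly}(A)$ steps samples $\hat p(y)$ to within total variation $A^{-7}$.*

Proposition 1 and Theorem 1 are proven in Appendices B.1 and B.2. The probability in (3) can be estimated by simulation, which gives a data-dependent alternative to (2).

**Unknown Input Distributions:** Suppose the dataset consists of i.i.d. draws $X_1,\dots,X_m$ from $P_X$. Let $I_{\mathcal X}$ be the value of (1). Let $I$ be the information under $P_X$, and $\imath$ its information density. Then
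$$0\le I-\mathbb EI_{\mathcal X}\le\mathbb E\log(1+e^{\imath}/m).$$
The first inequality is concavity in the input law. For the second, take $Y\sim p_{X_1}$ and $\bar p=\mathbb Ep_X$, write the difference as $\mathbb E\log\big(\sum_jp_{X_j}(Y)/(m\bar p(Y))\big)$, and apply Jensen's inequality to $X_2,\dots,X_m$. By this standard bound, the required dataset size is controlled by the information carried by the layer, whatever its width.

## 4. Hardness Above the Critical Depth

### 4.1. Reduction from Learning with Errors

Let $q$ be the power of two in $[n^7,2n^7)$, and put $n'=(n+1)\log_2q+n$. An LWE instance consists of a uniform matrix $\mathbf A\in\mathbb Z_q^{n'\times n}$ and a vector $\mathbf b\in\mathbb Z_q^{n'}$. Either $\mathbf b$ is independent and uniform, or $\mathbf b=\mathbf{As}+\mathbf e$, where $\mathbf s$ is uniform and $\mathbf e$ has independent rounded $\mathcal N(0,n)$ entries. In the second case $|\mathbf e|_\infty\le n$ with probability $1-o(1)$.

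The *LWE assumption* says that no polynomial-time algorithm distinguishes the two cases with constant advantage. Its failure would give polynomial-time quantum algorithms for worst-case lattice problems with polynomial approximation factors (Regev, 2009; Peikert et al., 2017).

**Theorem 2.** *Fix a rational $\rho>1$. Given $(\mathbf A,\mathbf b)$ and a rational $\beta\in[1/n,1]$, one can construct in polynomial time a $(\rho,\beta)$-network with rational parameters, size $n\le N\le n^C$, and dataset $\{\mathbf 1,-\mathbf 1\}$, such that as $n\to\infty$:*

1. *The depth satisfies $\beta\rho^{2\ell}\le C\log^3n$. If $\beta=1/n$, then $\beta\rho^{2\ell}\le C$.*
2. *If $\mathbf b=\mathbf{As}+\mathbf e$ with $|\mathbf e|_\infty\le n$, then $I(X;T_\ell)=o(1)$.*
3. *If $\mathbf b$ is uniform, then $I(X;T_\ell)=\log2-o(1)$ with probability at least $1-2^{-n}$.*

The network is built in Appendix A and analyzed in Appendix B.4. By Markov's inequality, an estimator with expected error at most $0.1$ distinguishes the two cases with constant advantage. Combining this with Theorem 1 gives the threshold.

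**Corollary 1 (Critical Depth).** *Fix a rational $\rho>1$.*

1. *For $\ell\le\ell_\star-C\log\log\big(Nm/(\beta\epsilon)\big)$, the information $I(X;T_\ell)$ can be estimated to within $\epsilon$ in time polynomial in $Nm/(\beta\epsilon)$.*
2. *Under the LWE assumption, no algorithm running in time polynomial in $N/\beta$ achieves error $0.1$ on all networks with $\ell\le\ell_\star+C$, even for $m=2$.*
3. *Under the same assumption, for each fixed rational $\beta\in(0,1]$, no algorithm running in time polynomial in $N$ does so on all networks with $\ell\le\ell_\star+C\log\log N$.*

### 4.2. Consequences for Compression and Clustering

Running $k$ copies of the network side by side gives $m=2^k$ inputs, with information either $o(\log m)$ or $(1-o(1))\log m$. Under the LWE assumption, for $m\le\mathrm{poly}(n)$, no polynomial-time test distinguishes these two families, even given the weights.

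In particular, they cannot be separated by binned entropies, histograms of pairwise distances, or trained critics computed in polynomial time. Adilova et al. (2026) observed experimentally that geometric and information compression can disagree. Theorem 2 shows that, beyond the critical depth, no efficient choice of geometric statistic removes the disagreement for all networks.

## 5. Conclusions and Future Work

For known weights, the tractability of estimating information flow is governed by $\beta\rho^{2\ell}$. The width affects the location of the threshold only through logarithms.

Several questions remain. A window of doubly logarithmically many layers separates our two bounds, and closing it from below would require removing the logarithm in (2). The exponents in Theorem 1 are large and have not been optimized. The hard networks are specially designed, so networks produced by training may stay tractable to greater depths. Finally, both proofs use smoothness and do not cover ReLU activations.

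## A. Construction of the Hard Networks

### A.1. Systems of Angles

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $|\cdot|_{\mathbb T}$ be the distance to $0$. An *angle system* consists of a set $\mathcal V$ of variables, a distinguished variable $*\in\mathcal V$, and a list $\mathcal E$ of triples of variables. For $\theta\in\mathbb T^{\mathcal V}$ and $e=(u,v,w)$, define the residual $\partial_e\theta=\theta_u+\theta_v-\theta_w$. Put
$$\mathrm{val}=\min_{\theta:\ \theta_*=1/2}\ \max_{e\in\mathcal E}|\partial_e\theta|_{\mathbb T},\qquad \delta=\frac1{100nq}\asymp n^{-8}.$$

**Lemma 1.** *For large $n$, one can build from $(\mathbf A,\mathbf b)$ in polynomial time an angle system with $|\mathcal V|,|\mathcal E|\le n^3$ and the following properties. If $\mathbf b=\mathbf{As}+\mathbf e$ with $|\mathbf e|_\infty\le n$, then $\mathrm{val}\le100\,\delta n^{-5}$. If $\mathbf b$ is uniform, then $\mathrm{val}>\delta$ with probability at least $1-2^{-n}$.*

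The proof is in Appendix B.3.

### A.2. Building Blocks

Fix rationals $t_2,t_3$ with $\sigma''(t_2)>0$ and $\sigma'''(t_3)\ne0$. They exist because $\sigma$ is bounded and nonconstant.

**Rings:** A ring consists of $r\ge 3$ neurons. The map
$$(\mathsf Rz)_k=\sqrt{2/r}\,\mathrm{Re}\big(ze^{-2\pi ik/r}\big)$$
embeds $\mathbb C$ isometrically in $\mathbb R^r$. A ring with input $z$ has pre-activation $\mathsf Rz$ plus a common bias. There are two kinds.

- A *linear ring* has bias $0$, and its output $t$ is read as $\mathsf R^*t=\Phi_r(z)+\beta\zeta$. Here $\Phi_r(z)=\mathsf R^*\sigma(\mathsf Rz)$, and $\zeta$ has independent $\mathcal N(0,1)$ real and imaginary parts.
- A *quadratic ring* has bias $t_2$, and its output is read as $r^{-1/2}\sum_k(t(k)-\sigma(t_2))=\Psi_r(z)+\beta\xi$. Here $\Psi_r(z)$ is the noiseless value and $\xi\sim\mathcal N(0,1)$.

Replacing the average over $r$ angles by an integral gives the *ideal* maps
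$$\Phi(z)=\sqrt{2r}\int_0^{2\pi}e^{i\phi}\,\sigma\big(\sqrt{2/r}\,\mathrm{Re}(ze^{-i\phi})\big)\frac{d\phi}{2\pi},$$
$$\Psi(z)=\sqrt r\int_0^{2\pi}\Big[\sigma\big(t_2+\sqrt{2/r}\,\mathrm{Re}(ze^{-i\phi})\big)-\sigma(t_2)\Big]\frac{d\phi}{2\pi}.$$
The map $\Phi$ commutes with rotations and conjugation, and $\Psi$ is rotation invariant. With $c_2=\sigma''(t_2)/2$, the bounds on $\sigma$ and Taylor's theorem give
$$|\Phi(z)|\le|z|,\quad|\Phi(z)-z|\le\frac{C|z|^3}{r},\quad|\Psi(z)|\le\frac{C|z|^2}{\sqrt r},\quad\Big|\Psi(z)-\frac{c_2|z|^2}{\sqrt r}\Big|\le\frac{C|z|^4}{r^{3/2}}.\tag{4}$$
The $r$-point average is exact for trigonometric polynomials of degree less than $r$. Expanding $\sigma$ in power series at $0$ and $t_2$ therefore gives, for $|z|\le c\sqrt r$,
$$|\Phi_r(z)-\Phi(z)|+|\Psi_r(z)-\Psi(z)|\le C\sqrt r\,\big(C|z|/\sqrt r\big)^{r-1}.\tag{5}$$

**Cubic Units:** Every real cubic form is a linear combination of cubes of linear forms. Also,
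$$\sigma(t_3+2t)-2\sigma(t_3+t)+2\sigma(t_3-t)-\sigma(t_3-2t)=2\sigma'''(t_3)t^3+O(|t|^5).$$
Hence there are a fixed matrix $\mathbf M$, a unit vector $\mathbf c$ and a constant $c_3>0$ such that
$$\big|\mathbf c\cdot\sigma(t_3\mathbf 1+\mathbf Mz)-c_3\,\mathrm{Re}(z_1z_2\bar z_3)\big|\le C|z|^5,\qquad z\in\mathbb C^3\cong\mathbb R^6.\tag{6}$$
A *cubic unit* with input $z$ has pre-activation $t_3\mathbf 1+\mathbf Mz$, and its output $t$ is read as $\mathbf c\cdot t$.

**Expanders:** For every perfect square $P$, there is an explicit list $\mathcal S$ of eight permutations of $[P]$, closed under inversion, with the following property. The operator $(\mathsf Pf)_j=\frac18\sum_{g\in\mathcal S}f_{gj}$ has norm at most $5\sqrt2/8<0.9$ on mean-zero vectors (Hoory et al., 2006, Theorem 8.2).

### A.3. The Network

If $\beta=1/n$, let $r$ be a large absolute constant. Otherwise let $r=\lceil\log^6n\rceil$. Let $\Gamma$ be a large constant, chosen in Appendix B.4. Let $L$ be the least positive integer for which $a=\beta\rho^{L-1}$ satisfies $a^2\ge\Gamma\beta\sqrt r$. Then
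$$\Gamma\beta\sqrt r\le a^2\le\rho^2\Gamma\beta\sqrt r.\tag{7}$$
In particular $L=O(\log n)$. The number $\omega=a\log n/\sqrt r$ is $O(n^{-1/2}\log n)$ in the first case and $O(\log^{-1/2}n)$ in the second.

Put $s=\lceil100\log n\rceil$ and $\eta=\beta n^{-10}8^{-s}$. Choose a perfect square $P$ such that $S=64^sP$ satisfies
$$n^4\delta^{-2}\le S\eta^6/\beta^2\le4n^4\delta^{-2}.\tag{8}$$
Then $n^{60}\le P\le n^{C_1}$ for an absolute constant $C_1$.

The input is $x\mathbf 1\in\mathbb R^P$ with $x=\pm1$, and the depth is $\ell=L+2$.

**Layers $1$ to $L$:** Each pair $(v,j)\in\mathcal V\times[P]$ has one linear ring in each layer. Its first input is $\beta$ times the $j$th input coordinate if $v=*$, and $0$ otherwise. Each later input is $\rho$ times the preceding reading. Denote the reading in layer $L$ by $a\,y^v_j$. We call $y^v_j$ a *feature* of *block* $v$.

**Layer $L+1$:** For each $v\ne*$, $j\in[P]$, $g\in\mathcal S$ and $k\in\{0,1,2,3\}$, place a quadratic ring with input
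$$a\,(y^v_j+i^ky^v_{gj})/16.$$
For each $(u,v,w)\in\mathcal E$, $j\in[P]$, pair of words $g,g'\in\mathcal S^s$ and $k\in\{0,1\}$, place a cubic unit with input
$$\eta\,\big((-i)^ky^u_j,\ y^v_{gj},\ y^w_{g'j}\big).$$

**Layer $L+2$:** For each quadratic reading $h$, place $r$ neurons with pre-activation $h/\sqrt r$. For each cubic reading $h$, place one neuron with pre-activation $h$.

The first $L$ weight matrices have norm at most $\rho$, and the last has norm $1$. In layer $L+1$, the quadratic part has norm $1/2$. Each feature enters at most $6n^364^s$ cubic inputs, so the cubic part has norm at most $Cn^{3/2}8^s\eta/a=o(1)$. Thus we have a $(\rho,\beta)$-network of polynomial size. By (7), $\beta\rho^{2\ell}=\rho^6a^2/\beta\le\rho^8\Gamma\sqrt r$, which is part 1 of Theorem 2.

## B. Proofs

### B.1. Proof of Proposition 1

Let $\mathcal Z=p(y)/\varphi(y)=\int e^{-V_K}/\int e^{-V_0}$. If $y$ is drawn from $p$, then
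$$\int\mathbb E|\hat p(y)-p(y)|\,dy=\mathbb E\big|\mathbf 1_{\mathrm{regular}}\,w/\mathcal Z-1\big|.\tag{9}$$
We may realize the bridge as $Y_k=\frac kKF(G)+B''_{k/K}$, where $B''$ is a Brownian motion independent of $G$. Given $(G,Y_{k+1},\dots,Y_K)$, the law of $Y_k$ depends only on $Y_{k+1}$. The law of $G$ given $Y_k$ is proportional to $e^{-V_k}$, and its law given the whole bridge is proportional to $e^{-V_K}$.

By Gaussian concentration, the bridge is regular except with probability $A^{-10}$. On a regular bridge, for $0\le j\le3$,
$$\big\|\nabla^j\big(V_k-\tfrac12|\cdot|^2\big)\big\|\le4M^2+AM\le\tfrac12A^2,\qquad\|\nabla^j(V_{k+1}-V_k)\|\le\frac{4M^2}{K}+\frac M{A^{10}}\le A^{-9}.\tag{10}$$
For a continuous path $f$ on $[0,K^2]$, define
$$\lambda(f)=\min_i\ \min_{t\in[i-1,i]}\lambda_{\min}\big(\nabla^2V^{(i)}(f_t)\big).$$

**Step 1: Time reversal.** Let $R$ start at $R_0=G$ and run the Langevin diffusions for $V^{(K^2)},\dots,V^{(1)}$, each for unit time, with fresh Brownian noise. Put $\bar R_t=R_{K^2-t}$. Conditionally on the bridge, every bounded path functional $\Theta$ satisfies
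$$\mathbb E[w\,\Theta(U)]=\mathcal Z\,\mathbb E\,\Theta(\bar R).\tag{11}$$
This is the identity of Crooks (1998) and Neal (2001). To see it, note that the first factor of $w$ changes the initial density from $e^{-V^{(0)}}$ to $e^{-V^{(1)}}$. Reversibility lets us reverse the first unit of the path and move this density to $U_1$. Repeating the argument proves (11).

Let $\nu$ be the conditional probability, given the bridge, that $\lambda(\bar R)\le1/4$.

**Step 2: The reversed path stays where the potential is convex.** We show that
$$\mathbb E[\nu\,\mathbf 1_{\mathrm{regular}}]\le2A^{-10}.\tag{12}$$
Divide time into $K$ phases of length $K$, labelled $k=K-1,\dots,0$. In phase $k$, the process $R$ uses potentials between $V_{k+1}$ and $V_k$. Let $\tilde R$ have the same starting point and Brownian noise as $R$, but use $V_k$ throughout phase $k$.

At each time $t$ in phase $k$, the pair $(\tilde R_t,Y_k)$ has the law of $(G,Y_k)$. Indeed, by induction, $(\tilde R_t,Y_{k+1})$ has the law of $(G,Y_{k+1})$ at the start of the phase. At that time $\tilde R_t$ depends only on $G,Y_{k+1},\dots,Y_K$ and past Brownian noise. So the identity in law passes from $Y_{k+1}$ to $Y_k$. It then persists through the phase by stationarity.

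With $\tau=k/K$, we have
$$\nabla^2V_k(G)=\mathrm I+\tau\,\nabla F(G)^{\mathsf T}\nabla F(G)-\sum_i\big(Y_k-\tau F(G)\big)(i)\,\nabla^2F_i(G).$$
The vector $Y_k-\tau F(G)$ is independent of $G$ and has the law of $\sqrt\tau Z$. By (3), at each fixed time in phase $k$ we have $\nabla^2V_k(\tilde R_t)\succeq\frac12\mathrm I$, except with probability $A^{-80}$.

Partition time into $A^{70}$ intervals of length $A^{-10}$. By a union bound and Gaussian tail bounds, the following hold on all of them, except with total probability $2A^{-10}$:

- At the left endpoint, $\nabla^2V_k(\tilde R_t)\succeq\frac12\mathrm I$ and $|\tilde R_t|\le A$.
- The driving Brownian motion moves by at most $A^{-4}$ from its value at the left endpoint.

Assume these events and a regular bridge. By (10), $\tilde R$ moves by at most $A^{-8}+\sqrt2A^{-4}\le A^{-3}$ within each interval. So, again by (10), the potential used by $R$ at time $t$ has Hessian at least $\frac13\mathrm I$ on the ball of radius $A^{-3}$ around $\tilde R_t$. As long as $\Delta_t=R_t-\tilde R_t$ has norm at most $A^{-3}$,
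$$\tfrac{d}{dt}|\Delta_t|^2\le-\tfrac23|\Delta_t|^2+2A^{-9}|\Delta_t|.$$
Since $\Delta_0=0$, we get $|\Delta_t|\le3A^{-9}$ at all times. Thus $\lambda(\bar R)\ge1/3$, proving (12).

**Step 3: The weight is nearly constant.** Fix a regular bridge. Let $\chi$ vanish on $(-\infty,1/8]$, equal $1$ on $[1/4,\infty)$, and be linear in between. Consider
$$u=\chi(\lambda(U))\,w/\mathcal Z$$
as a function of the Gaussian input $(U_0,B)$. By (10) and Grönwall's inequality, it is bounded and Lipschitz. We measure its gradient in the norm $\|h\|^2=|h_0|^2+\int|\dot h_t|^2dt$, where $h_0$ perturbs $U_0$ and $\dot h$ perturbs the increments of $B$.

We use the Gaussian inequality
$$\mathbb E|u-\mathbb Eu|\le\sqrt{\pi/2}\;\mathbb E|\nabla u|.\tag{13}$$
For Lipschitz functions of finitely many standard Gaussians, this is the Maurey–Pisier inequality (Pisier, 1986). To extend it to $u$, apply it to $U_0$ and the first $j$ coefficients of the Lévy–Ciesielski expansion of $B$, with the other coefficients fixed. As $j\to\infty$, the conditional mean tends to $\mathbb Eu$ in $L^1$, by backward martingale convergence and the zero-one law.

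If $\lambda(U)<1/8$, then $u$ vanishes locally. Otherwise, let $U'$ be the derivative of the path in direction $h$. It solves $\dot U'_t=-\nabla^2V^{(i)}(U_t)U'_t+\sqrt2\,\dot h_t$, so
$$|U'_t|\le e^{-t/8}|h_0|+\sqrt2\int_0^te^{-(t-t')/8}|\dot h_{t'}|\,dt'.$$
It follows that $\sup_t|U'_t|\le C\|h\|$ and $\sum_{i<K^2}|U'_i|\le CK\|h\|$.

Each summand of $\log w$ is $A^{-9}/K$-Lipschitz, and $\lambda$ is $A^2$-Lipschitz in the supremum norm. Therefore
$$|\nabla u|\le\frac w{\mathcal Z}\Big(CA^{-9}+CA^2\,\mathbf 1\{\lambda(U)\le1/4\}\Big).$$
By (11), $\mathbb E|\nabla u|\le CA^{-9}+CA^2\nu$, while $\mathbb E|w/\mathcal Z-u|\le\nu$ and $|\mathbb Eu-1|\le\nu$. So (13) gives
$$\mathbb E|w/\mathcal Z-1|\le CA^{-9}+CA^2\nu.$$
Averaging over the bridge and using (12), we bound (9) by $CA^{-8}\le A^{-7}$.

**Step 4: Discretization.** On a regular bridge the drift is $A^2$-Lipschitz and differs from $-g$ by at most $A^2/2$. Hence $\mathbb E|U_t|^2\le CA^4$, and $\mathbb E|U_t-U_{t'}|^2\le CA^4|t-t'|$ for $|t-t'|\le1$. By Girsanov's theorem, the relative entropy of the exact path with respect to the interpolated Euler scheme with step $1/J$ is at most $CK^2A^8/J$. By Pinsker's inequality, $J=A^{83}$ gives total variation at most $A^{-7}$. ∎

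### B.2. Proof of Theorem 1

For $\ell=1$, the map $F$ is constant and (3) is trivial. Let $\ell\ge2$ and fix $x$. Write $h_k$ for the pre-activation of layer $k$, and $J_k$ for its Jacobian with respect to $(Z_1,\dots,Z_{\ell-1})$. Write $Q_k$ for the Jacobian of $\sigma(h_\ell)$ with respect to $\sigma(h_k)$. Then
$$\|J_k\|^2\le\sum_{j=1}^{k-1}\rho^{2j},\qquad\|Q_k\|\le\rho^{\ell-k}.$$
With $\odot$ denoting the entrywise product, the chain rule gives
$$\nabla^2[\sigma(h_\ell)](v,v')=\sum_{k=2}^\ell Q_k\big(\sigma''(h_k)\odot J_kv\odot J_kv'\big).\tag{14}$$

Put $\Lambda=\ell\max(1,\rho)^{\ell-1}$. Since $\kappa\le1$, we have $\Lambda\le N/\sqrt\beta$. First derivatives of $h_k$ and $\sigma(h_\ell)$ are bounded by $\Lambda$. Formula (14) and its analogue for $h_k$ bound second derivatives by $C\Lambda^3$.

The third derivative has the same form as (14), with the bracket replaced by $\sigma'''(h_k)\odot J_kv\odot J_kv'\odot J_kv''$ plus three terms of the type $\sigma''(h_k)\odot\nabla^2h_k(v,v')\odot J_kv''$. It is therefore bounded by $C\Lambda^5$. As $\nabla^jF=\beta^{j-1}\nabla^j[\sigma(h_\ell)]$, we may take $M=C(N/\beta)^5$.

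By (14),
$$\sum_iZ(i)\nabla^2F_i(G)=\beta\sum_{k=2}^\ell J_k^{\mathsf T}\,\mathrm{diag}\big(\sigma''(h_k)\odot Q_k^{\mathsf T}Z\big)J_k.$$
Given $G$, every coordinate of $Q_k^{\mathsf T}Z$ is a centered Gaussian with standard deviation at most $\rho^{\ell-k}$. So the norm of this matrix is at most $\|\sigma''\|_\infty\kappa t$, except with probability $2Ne^{-t^2/2}$. Taking $t=1/(2\|\sigma''\|_\infty\kappa)$ shows that (2) implies (3) for small enough $c$.

Normalizing nonnegative vectors gives
$$\mathrm{TV}\big(\hat\pi,\pi(y)\big)\le\frac{\sum_x|\hat p_x(y)-p_x(y)|}{\sum_xp_x(y)}.$$
The point $y$ has density $\frac1m\sum_xp_x$. By Proposition 1, the expectation of the right side is at most $A^{-7}$ for the exact diffusions. Coupling these with their Euler schemes gives $\mathbb E\,\mathrm{TV}(\hat\pi,\pi)\le(m+1)A^{-7}$ for the implemented estimator.

Two distributions on $m$ points at total variation distance $t$ have entropies within $t\log m+H_b(t)\le t\log m+2\sqrt t$, where $H_b$ is binary entropy. Hence, by (1) and Jensen's inequality, $\hat I$ has bias at most $\epsilon/2$. Each run lies in $[0,\log m]$, so the standard deviation of $\hat I$ is at most $\epsilon/2$. ∎

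### B.3. Proof of Lemma 1

Start with variables $\phi_1,\dots,\phi_n,\psi,\chi_1,\dots,\chi_{n'}$. A nonzero linear form in them with nonnegative integer coefficients can be computed by doubling and adding. Represent each addition by a new variable $w$ and a triple $(u,v,w)$. To *test* a form represented by $v$, add the triple $(v,v,v)$, whose residual is $\theta_v$.

Let $*$ represent $(q/2)\psi$. Test the forms
$$q\phi_i,\qquad\chi_j,\qquad\sum_i\mathbf A_{ji}\phi_i+(-\mathbf b_j\bmod q)\,\psi+q\chi_j\qquad(i\le n,\ j\le n'),$$
with residues taken in $\{0,\dots,q-1\}$. This uses $O(n^2\log^2n)$ variables and triples.

If $\mathbf b=\mathbf{As}+\mathbf e$, set $\phi_i=\mathbf s_i/q$, $\psi=1/q$ and $\chi_j=\mathbf e_j/q^2$, and perform all additions exactly. Then $\theta_*=1/2$. Only the tests of $\chi_j$ can have nonzero residuals, and these are at most $n/q^2\le100\,\delta n^{-5}$.

Conversely, suppose $\theta_*=1/2$ and all residuals are at most $\delta$. By induction, a variable representing a form with coefficient sum $h$ is within $(h-1)\delta$ of the value of that form. A tested form is therefore within $h\delta$ of zero. So each $\phi_i$ is within $\delta$ of some $\mathbf s_i/q$, each $\chi_j$ is within $\delta$ of $0$, and $\psi$ is within $\delta$ of $k/q$ for some odd $k$.

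The remaining tested forms have coefficient sums at most $(n+2)q$. Hence
$$\big|(\mathbf{As}-k\mathbf b)_j/q\big|_{\mathbb T}\le2(n+2)q\delta\le1/8\qquad\text{for all }j.$$
If $\mathbf b$ is uniform, so is $k\mathbf b$. For fixed $(\mathbf s,k)$, this event has probability at most $2^{-n'}$. A union bound gives $q^{n+1}2^{-n'}=2^{-n}$. ∎

### B.4. Proof of Theorem 2

Define the *ideal network* by replacing $\Phi_r,\Psi_r$ with $\Phi,\Psi$ and dropping the remainder in (6). In both networks, the readings of a layer are independent Gaussians given the preceding readings, with variance $\beta^2$ per real coordinate. In both, $T_\ell$ is obtained from the readings of layer $L+1$ through the same channel.

**Step 1: The ideal features.** Given $x$, the features are independent, and they are identically distributed within a block. Consider one chain of linear rings, with noises $\zeta_k$, and put
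$$\Xi=1+\sum_{k=1}^L\rho^{1-k}|\zeta_k|.$$
This variable has Gaussian tails, with constants depending only on $\rho$. By (4), the input and the reading in layer $k$ both have modulus at most $\beta\rho^{k-1}\Xi$. Comparing with the recursion in which $\Phi$ is the identity gives
$$|y^v_j|\le\Xi,\qquad\Big|y^v_j-x\mathbf 1_{\{v=*\}}-\sum_{k=1}^L\rho^{1-k}\zeta_k\Big|\le\frac C{ar}\sum_{k=1}^L\rho^{L-k}(\beta\rho^{k-1}\Xi)^3\le\frac{Ca^2}{r}\,\Xi^3.$$
Since $a^2/r\to0$, this bound and the symmetries of $\Phi$ have the following consequences.

- For $v\ne*$, the law of $y=y^v_j$ is rotation invariant, and $\mathbb E|y|\ge\sqrt{\pi/2}-o(1)$. For each fixed $t>0$, $\mathbb P(|y|\le t)\le t^2+o(1)$.
- For $v=*$, changing the sign of $x$ negates $y$ in law. Also $\mathbb Ey=x\mu$ for a real $\mu=1+o(1)$.
- With probability $1-o(1)$, every chain has $\Xi\le\log n$.

**Step 2: The real network is close to the ideal one.** Couple the readings maximally, one layer at a time. Suppose they agree so far, and every reading in each layer $k\le L$ reached so far is at most $\beta\rho^{k-1}\log n$ in modulus. The next layer then fails to couple with probability at most $\beta^{-1}$ times the Euclidean distance between the two mean vectors.

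By (5), the rings contribute in total at most
$$C(L+1)\,\beta^{-1}\sqrt{n^3Pr}\;(C\omega)^{r-1}.$$
This is $o(1)$ for $r=\lceil\log^6n\rceil$. When $\beta=1/n$, it is $o(1)$ for a large enough constant $r$, because $P\le n^{C_1}$ and $\omega=O(n^{-1/2}\log n)$. By (6) and (8), the square of the contribution of the cubic units is at most
$$Cn^3S\eta^{10}\beta^{-2}\log^{10}n\le Cn^7\delta^{-2}\eta^4\log^{10}n=o(1).$$
Thus, for each $x$, the real and ideal laws of $T_\ell$ are within $o(1)$ in total variation.

To obtain rational parameters, multiply all weight matrices by $1-2^{-n}$ and round all parameters to precision $2^{-2n}$. The norm bound is preserved. Since $\sigma$ is bounded and Lipschitz, a layerwise coupling changes the law of $T_\ell$ by at most $2^{-n}\mathrm{poly}(n)$. It therefore suffices to analyze the ideal network.

**Step 3: An LWE instance erases the input.** By Lemma 1, there is $\theta$ with $\theta_*=1/2$ and all residuals at most $100\,\delta n^{-5}$. Let $(y^v_j)$ be the features under $x=1$. By Step 1, the rotated features $(e^{2\pi i\theta_v}y^v_j)$ have the law of the features under $x=-1$.

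This rotation leaves the means of the quadratic readings unchanged. For a triple $e=(u,v,w)$, the means of each pair of cubic readings are the real and imaginary parts of
$$c_3\eta^3\,y^u_j\,y^v_{gj}\,\overline{y^w_{g'j}}.$$
The rotation multiplies this number by $e^{2\pi i\partial_e\theta}$. We have $\mathbb E|y|^6\le C$ for every feature. By Hölder's inequality, joint convexity of relative entropy, data processing and (8),
$$D\big(P_{T_\ell|x=1}\,\big\|\,P_{T_\ell|x=-1}\big)\le Cn^3\,\frac{S\eta^6}{\beta^2}\,(\delta n^{-5})^2=O(n^{-3}).$$
So the two conditional laws are within $o(1)$ in total variation, in the real network as well. For a uniform bit, the mutual information is at most $\log2$ times this distance. This proves part 2.

For part 3, assume $\mathrm{val}>\delta$. We construct a decoder that recovers $x$ from $T_\ell$ with probability $1-o(1)$. It need not be efficient. Below, $\langle\cdot\rangle$ denotes the average over $j\in[P]$.

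**Step 4: Aligning each block.** Fix $v\ne*$ and omit it from the notation. For the quadratic ring $(j,g,k)$, let $O_{j,g,k}$ be $r^{-1/2}$ times the sum of its $r$ neurons in the last layer. If $z$ is the input of the ring, then for independent standard Gaussians $\xi,\xi'$,
$$O_{j,g,k}=\sqrt r\,\sigma\big((\Psi(z)+\beta\xi)/\sqrt r\big)+\beta\xi'.$$
Hence $|O_{j,g,k}-\Psi(z)|\le\beta(|\xi|+|\xi'|)+C|\Psi(z)|^3/r$.

Put $\Sigma=c_2a^2/(256\sqrt r)$, so that $\Sigma\ge c\Gamma\beta$ by (7). Define $m_{j,g}=\frac1{4\Sigma}\sum_ki^kO_{j,g,k}$. Use the polarization identity $\sum_ki^k|z+i^kz'|^2=4z\overline{z'}$, the bounds (4), and $a^2/r\to0$. They give
$$\mathbb E\big|m_{j,g}-y_j\overline{y_{gj}}\big|\le C/\Gamma+o(1),$$
where $C$ does not depend on $\Gamma$.

Write $\mathrm{sgn}\,z=z/|z|$. We have $|\mathrm{sgn}\,z-\mathrm{sgn}\,z'|^2\le4\min(1,|z-z'|/|z'|)$. So Step 1 gives, for each fixed $t>0$,
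$$\mathbb E\big|\mathrm{sgn}\,m_{j,g}-\mathrm{sgn}(y_j\overline{y_{gj}})\big|^2\le8t^2+C/(\Gamma t^2)+o(1).$$
Given a small constant $\epsilon_0$, choose $t$ and then $\Gamma$ to make this at most $\epsilon_0$.

Each of these squared errors is bounded and is independent of all but $O(1)$ of the others. By Chebyshev's inequality, their average over $(j,g)$ is at most $2\epsilon_0$, except with probability $O(1/P)$. With the same order of exceptional probability, $\langle|y|\rangle\ge1$ and $\langle|y|^2\rangle\le C$, where $C$ depends only on $\rho$.

The decoder chooses unit complex numbers $\hat y_j$ that minimize the average of $|\hat y_j\overline{\hat y_{gj}}-\mathrm{sgn}\,m_{j,g}|^2$. Put $f_j=\overline{\hat y_j}\,\mathrm{sgn}\,y_j$. By minimality and the triangle inequality, the average of $|f_j-f_{gj}|^2$ is at most $8\epsilon_0$. The spectral gap of $\mathsf P$ then gives $\langle|f-\langle f\rangle|^2\rangle\le40\epsilon_0$. Therefore $\alpha_j=\overline{\hat y_j}\,y_j=f_j|y_j|$ satisfies
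$$|\langle\alpha\rangle|\ge\sqrt{1-40\epsilon_0}\,\langle|y|\rangle-\sqrt{40\epsilon_0\langle|y|^2\rangle}\ge\tfrac12,$$
once $\epsilon_0$ is small enough in terms of $\rho$.

For the block $*$, set $\hat y_j=1$ and $\alpha_j=y_j$. By Chebyshev's inequality, $\langle\alpha^*\rangle=x\mu+O(n^{-20})$ with probability $1-o(1)$. Since $P\ge n^{60}$, all these conclusions hold for all blocks at once with probability $1-o(1)$.

**Step 5: Reading the relations among the angles.** A cubic reading with mean $t$ produces the output $\sigma(t+\beta\xi)+\beta\xi'$. This output has variance at most $2\beta^2$ and mean $\mu_0+\mu_1t+O(t^2)$, where $\mu_0=\mathbb E\sigma(\beta\xi)$ and $\mu_1=\mathbb E\sigma'(\beta\xi)\ge c$.

For $e=(u,v,w)$, let $O^0_{j,g,g'}$ and $O^1_{j,g,g'}$ be its cubic outputs minus $\mu_0$. The decoder forms
$$\tau_e=\frac1{c_3\mu_1\eta^3S}\sum_{j,g,g'}\overline{\hat y^u_j\,\hat y^v_{gj}}\;\hat y^w_{g'j}\,\big(O^0_{j,g,g'}+iO^1_{j,g,g'}\big).$$
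Condition on the features and the quadratic outputs, and assume the events of Steps 1 and 4. The cubic outputs are then independent. By (8), $\tau_e$ has variance at most $C\delta^2n^{-4}$. Its mean is
$$\big\langle\alpha^u\cdot\mathsf P^s\alpha^v\cdot\overline{\mathsf P^s\alpha^w}\big\rangle+O(\eta^3\log^6n)=\langle\alpha^u\rangle\langle\alpha^v\rangle\overline{\langle\alpha^w\rangle}+O(n^{-10}).$$
Here we used $|\alpha_j|\le\log n$ and $0.9^s\le n^{-10.5}$.

By Chebyshev's inequality, all $\tau_e$ are within $\delta n^{-1/4}$ of their means, except with probability $O(n^{-1/2})$. The product of the three averages is bounded away from zero. Define $\vartheta_v=\arg\langle\alpha^v\rangle/(2\pi)$ for $v\ne*$, and $\vartheta_*=(1-x)/4$. Then, with probability $1-o(1)$,
$$\max_e\big|\arg\tau_e/(2\pi)-\partial_e\vartheta\big|_{\mathbb T}=o(\delta).$$

The decoder searches for $\theta$ with $\theta_*\in\{0,1/2\}$ and $\max_e|\arg\tau_e/(2\pi)-\partial_e\theta|_{\mathbb T}<\delta/2$. One solution is $\vartheta$. If another solution $\theta$ had $\theta_*\ne\vartheta_*$, then $\theta-\vartheta$ would show that $\mathrm{val}<\delta$, a contradiction. So any solution reveals $x$.

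By Step 2, this decoder also succeeds with probability $1-o(1)$ on the real network. Fano's inequality gives $I(X;T_\ell)=\log2-o(1)$. Together with Lemma 1, this proves part 3. ∎
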